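# Structure learning from common-shock Poisson counts: the limits of the PC-LPGM algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** PC-LPGM learns a graph from count data by running the PC algorithm with Wald tests from Poisson regressions. Nguyen and Chiogna left its consistency under positive dependence open, and supported it by simulating from a common-shock Poisson distribution. We answer the question for that distribution, with regressions that include an intercept. The algorithm is consistent on every graph if the conditioning sets are kept below an explicit size. Without this restriction, three negative results hold. First, whenever the signal and noise rates are rational, it is inconsistent on some graph; at one of the two settings of the original study, ten nodes suffice. Second, for all rates and all large $d$, there is a graph of maximum degree at most $d$ on which it fails for sample sizes between $d^{10}$ and $d^{cd}$, although $O(d^2\log p)$ observations suffice for another estimator on $p$ nodes. Third, on large random scale-free graphs with degree exponent in $(2,3)$, it fails for sample sizes between $p^{10}$ and $p^{c\log p}$.

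**Keywords:** Graphical models, Count data, Structure learning, PC algorithm, Model misspecification, Lower bounds.

## 1. Introduction

Counts from sequencing experiments are often positively associated. Yet log-linear Poisson conditional distributions are compatible with a joint distribution only when no interaction is positive (Besag, 1974; Yang et al., 2015). Methods built on local Poisson regressions are therefore used in settings that their theory does not cover.

Allen and Liu (2013) select neighbourhoods by penalized Poisson regression. Nguyen and Chiogna (2021) replace the penalty by Wald tests, arranged as in the PC algorithm, and call the method PC-LPGM. Their guarantee, with a sample size of order $d^3\log p$, concerns truncated Poisson models. It assumes faithfulness and a fixed lower bound on the nonzero coefficients of all local regressions. In their Section 5.2 they ask whether consistency persists for Poisson regressions with unrestricted interactions, and report simulations suggesting that it does. Nguyen et al. (2020) refer to this evidence and reuse the generator, and Nguyen et al. (2022) restate the question as unsolved.

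Since the unrestricted conditional model has no joint distribution, the question needs a sampling distribution. In this paper we take the one used in those simulations. It is determined by a graph, a signal rate $\lambda_{true}$ and a noise rate $\lambda_{noise}$. Put $\sigma=1+\lambda_{noise}/\lambda_{true}$, and let the regressions include an intercept.

We first show that PC-LPGM is consistent on every graph when conditioning sets have fewer than $\sigma+2$ elements. For integer $\sigma$ this bound is sharp. In particular, in the original low signal-to-noise setting with $p=10$, exactly one graph defeats the algorithm.

Our main results concern conditioning sets of unrestricted size. For every pair of rational rates we construct a graph on which PC-LPGM is inconsistent. Generic rates avoid exact cancellation, but they do not restore a polynomial guarantee. For all rates, failure persists up to $n=d^{cd}$ on suitable graphs, and up to $n=p^{c\log p}$ on random scale-free graphs with exponent in $(2,3)$.

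The closest earlier work concerns cancellation in the Gaussian PC algorithm. Robins et al. (2003) use it to rule out uniform consistency. Uhler et al. (2013) show that the margin assumed by Kalisch and Bühlmann (2007) fails on a large set of edge weights. Those arguments vary continuous weights. Here every edge has the same prescribed strength, so cancellation must be produced by the graph alone. Moreover, for non-integer rational $\sigma$, no partial correlation along an edge vanishes (Remark 5.4), and the inconsistency is caused by the log link.

Section 2 reviews the model and Section 3 the algorithm. Section 4 computes the limits of the local estimators and gives guarantees. The counterexamples are in Section 5, and the sample size bounds in Section 6. Section 7 concludes, and Appendix A proves the auxiliary results.

## 2. A short review of common-shock Poisson models

Let $G=(V,E)$ be a graph on $p$ nodes. Write $N(u)$ for the neighbourhood of $u$, $d_u$ for its degree, and $u\sim v$ for adjacency. Set $\lambda=\lambda_{true}>0$, and let $\sigma\ge1$ be as above. The generator of Allen and Liu (2013) produces independent copies of

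$$X_u=Y_u+\sum_{v\sim u}Y_{uv},\qquad u\in V. \tag{1}$$

The shocks $Y_u\sim\mathrm{Pois}(\lambda\sigma)$ and $Y_{uv}=Y_{vu}\sim\mathrm{Pois}(\lambda)$ are independent, and $Y_u$ combines the private signal of $u$ with its noise. This is a classical multivariate Poisson construction; see Inouye et al. (2017). We write

$$c_u=\sigma+d_u,\qquad \mu_u=\mathbb E X_u=\lambda c_u .$$

Nguyen and Chiogna use $\lambda=1$, with $\sigma=3/2$ for high signal-to-noise ratio and $\sigma=6$ for low.

**Proposition 2.1.** *Under (1), the following hold.*

*(i) Non-adjacent variables are independent. Adjacent variables are dependent given any set of other variables.*

*(ii) Any two variables in the same component of $G$ are dependent given all the others.*

*(iii) If the maximum degree is at most $d\ge1$, a polynomial-time estimator recovers $G$ with probability at least $1-1/p$ from $C(\lambda,\sigma)\,d^2\log p$ observations.*

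By (i), the PC algorithm with an exact conditional independence oracle returns $G$. By (ii), $G$ is the conditional independence graph of $X$ only when it is a disjoint union of cliques. As in the simulations, we take $G$ as the target.

## 3. The PC-LPGM algorithm

For $s\in V$ and $K\subset V\setminus\{s\}$, let $(\hat\theta_0,\hat\theta)$ minimize the sample version of

$$L(\theta_0,\theta)=\mathbb E\big[e^{\theta_0+\theta\cdot X_K}-X_s(\theta_0+\theta\cdot X_K)\big].$$

For $t\in K$, the Wald statistic is $Z_{st|K}=\hat\theta_t/\sqrt{[\hat J^{-1}]_{tt}}$, where $\hat J$ is the observed information of the whole sample. Any convention may be used when the minimizer does not exist.

PC-LPGM starts from the complete graph and runs through the levels $l=0,1,\dots,m$, where $m$ is the stopping level. At level $l$ it considers each ordered adjacent pair $(s,t)$ and each set $S$ of $l$ other neighbours of $s$. Neighbourhoods are frozen at the start of the level (Colombo and Maathuis, 2014). The edge is deleted if

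$$|Z_{st|S\cup\{t\}}|\le\tau_n:=\Phi^{-1}(1-\alpha_n/2).$$

The output is $\hat G$. We say that there is *no stopping level* if $m=p-2$.

Nguyen and Chiogna include the intercept in their model and then set it to zero in the analysis. We retain it. Otherwise, for two isolated nodes, the expected score at zero is $(\lambda\sigma-1)\lambda\sigma$, and even the empty graph is missed at both of their settings.

Call $(s,t,S)$ a *relevant triple* if $s\sim t$, $S\subset N(s)\setminus\{t\}$ and $|S|\le m$. Since edges are only ever removed,

$$\hat G=G\quad\Longrightarrow\quad |Z_{st|S\cup\{t\}}|>\tau_n\ \text{ for every relevant triple.} \tag{2}$$

We use two terms throughout.

- PC-LPGM is **consistent** on $G$ if $\mathbb P(\hat G=G)\to1$ whenever $\tau_n\to\infty$ and $\tau_n=o(\sqrt n)$. This covers the significance levels in the proof of Nguyen and Chiogna.
- PC-LPGM **fails** along a sequence of problems if $\limsup\mathbb P(\hat G=G)<1$ for every choice of levels $\alpha_n\le1/2$, and $\mathbb P(\hat G=G)\to0$ whenever $\alpha_n\to0$.

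## 4. Statistical guarantees

The local regressions are misspecified under (1), but their limits can be computed exactly.

### 4.1 Limits of the local estimators

Fix a response node $s$ and put $\varepsilon=1/\mu_s$.

**Proposition 4.1.** *For $K\subset N(s)$, the function $L$ has a unique minimizer $(\theta_0^K,\theta^K)$. The numbers $y_u^K=e^{\theta^K_u}-1$ form the unique solution in $(-1,\infty)^K$ of*

$$c_uy_u+(1+y_u)\sum_{v\in K,\;v\sim u}y_v=\varepsilon,\qquad u\in K. \tag{3}$$

*For $t\in K$ and $S=K\setminus\{t\}$, the coefficient $\theta^K_t$ has the same sign as*

$$\Delta_{st|S}=1-\frac1\varepsilon\sum_{u\in S,\;u\sim t}y^S_u, \tag{4}$$

*and vanishes exactly when $\Delta_{st|S}=0$.*

**Proof.** All exponential moments of $X$ are finite and $X$ has full support, so $L$ is finite and strictly convex. The outcomes with $X_s=1$ and $X_K\in\{0,1\}^K$ contribute a coercive function. The other outcomes contribute a function bounded below. Hence the minimizer exists and is unique.

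After eliminating the intercept, the score equations are

$$\frac{\mathbb E[X_ue^{\theta\cdot X_K}]}{\mathbb E[e^{\theta\cdot X_K}]}=\frac{\mathbb E[X_sX_u]}{\mu_s}=\lambda(c_u+\varepsilon).$$

Exponential tilting keeps the shocks independent and Poisson. It multiplies each rate by $1+y_v$ for every endpoint $v\in K$ of the shock. The left side is therefore $\lambda(1+y_u)(c_u+\sum_{v\in K,v\sim u}y_v)$, which gives (3).

Now take the minimizer for $S$ and extend it by $\theta_t=0$. At this point the same calculation gives

$$\partial L/\partial\theta_t=-\lambda\Delta_{st|S}, \tag{5}$$

and the other partial derivatives vanish. Thus (5) is the derivative at zero of the strictly convex profile of $L$ in $\theta_t$. The claim on signs follows. ∎

If $S$ is an independent set of common neighbours of $s$ and $t$, then (3) gives $y^S_u=\varepsilon/c_u$, and so

$$\Delta_{st|S}=1-\sum_{u\in S}\frac1{\sigma+d_u}. \tag{6}$$

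### 4.2 Consistency of the graph estimator

**Proposition 4.2.** *Fix $\lambda,\sigma,G$ and $m$. PC-LPGM is consistent on $G$ if $\Delta_{st|S}\ne0$ for every relevant triple. Otherwise it fails on $G$ as $n\to\infty$.*

**Proof.** We use standard fixed-dimensional theory for misspecified likelihoods (White, 1982). Each local estimator, centred at the minimizer of $L$ and multiplied by $\sqrt n$, has a centred normal limit. Also, $\hat J/n$ converges to the positive definite Hessian of $L$. The regularity conditions follow from strict convexity and the finiteness of all exponential moments.

Thus a Wald statistic has a centred normal limit if its limiting coefficient is zero, and has exact order $\sqrt n$ otherwise. If some relevant $\Delta$ vanishes, (2) gives failure.

Suppose that none vanishes. Non-adjacent variables are independent, so with probability tending to one, level 0 deletes all non-edges. Every test of a true edge then comes from a relevant triple, and all these tests reject with probability tending to one. ∎

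**Theorem 4.3.** *(a) PC-LPGM is consistent on $G$ if*

$$\sum_{u\in S}\frac1{\sigma+d_u}<1$$

*for every edge and every set $S$ of at most $m$ common neighbours of its endpoints. This holds for every graph if $m<\sigma+2$. It holds for every $m$ if $G$ is regular, or if each edge lies in fewer than $\sigma+2$ triangles.*

*(b) For each $\lambda$, and all $\sigma$ outside a countable set, PC-LPGM is consistent on every fixed graph, for every $m$.*

**Proof.** (a) We show by induction on $|K|\le m+1$ that all entries of $y^K$ are positive. Let $t\in K$ and $S=K\setminus\{t\}$. The entries of $y^S$, if any, are positive by induction. So (3) gives $y_u^S\le\varepsilon/c_u$, and

$$\Delta_{st|S}\ge1-\sum_{u\in S\cap N(t)}1/c_u>0.$$

Hence $y_t^K>0$, and Proposition 4.2 applies. For the special cases, note that a common neighbour has degree at least two, and that an edge of a $d$-regular graph lies in at most $d-1$ triangles.

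(b) For a fixed graph and triple, $\Delta_{st|S}$ is real analytic in $\sigma>0$, by the implicit function theorem. By (a) it is positive for large $\sigma$, so its zeros are isolated. There are countably many graphs and triples. ∎

In particular, the stopping level $m=3$, which Nguyen and Chiogna use for their larger graphs, is consistent under (1) whenever $\lambda_{noise}>0$.

## 5. On inconsistency of PC-LPGM

We now show that, for rational $\lambda$, the exceptional set of Theorem 4.3(b) contains every rational $\sigma\ge1$.

### 5.1 Integer noise ratios

**Theorem 5.1.** *Let $\sigma$ be an integer, $\lambda>0$ and $m\ge\sigma+2$. PC-LPGM fails on every graph in which the endpoints of some edge have $\sigma+2$ common neighbours of degree two.*

*For $\lambda_{true}=1$, $\lambda_{noise}=5$, $p=10$ and $m=8$, it fails on the graph made of eight triangles sharing one edge. Up to relabelling, it is consistent on every other graph with ten nodes.*

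**Proof.** The $\sigma+2$ common neighbours form an independent set, and (6) gives $\Delta=0$.

If $\sigma=6$ and $p=10$, the sum in Theorem 4.3(a) has at most eight terms, each at most $1/8$. It reaches one only on the stated graph. ∎

### 5.2 Arbitrary rational rates

For rationals $r,r'$, write $r\equiv r'\pmod q$ if both have denominators prime to $q$ and $q$ divides the numerator of $r-r'$.

Let $\sigma=a/b$ in lowest terms, with $b\ge2$. Each term $1/(\sigma+d_u)$ is $0$ modulo $b$, so (6) never vanishes. We will remove this obstruction by placing a star inside $S$. If its centre has $y=-\eta$, then the denominators $\sigma+d_u$ of its leaves become $\sigma+d_u-\eta$. We can choose $\eta$ so that these numbers have denominator prime to $b$.

The difficulty is that the equation at the centre must hold exactly, using fewer than $d_s$ leaves. For this we need a lemma on unit fractions. Representations with denominators in an arithmetic progression are classical (Graham, 1964), but we also need to prescribe the number of terms. The proof uses the device of a common denominator with densely spaced divisors, as in Erdős (1950) and Vose (1985).

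**Lemma 5.2.** *There is an absolute constant $C$ with the following property. Let $x=j/q\ge1$ be in lowest terms, with $q\ge2$. Let $r>0$ be rational, and let $Q$ be the denominator of $rx$. Suppose that a positive integer $k$ satisfies*

$$k\equiv rx\pmod q,\qquad k\ge2rx+Cx\sqrt q\,\log(jQk).$$

*Then $r=\sum_{i=1}^k1/(x+n_i)$ for some integers $n_i\ge0$, not necessarily distinct.*

**Theorem 5.3.** *For all rational $\lambda_{true}>0$ and $\lambda_{noise}\ge0$, there is a finite graph on which PC-LPGM with no stopping level fails as $n\to\infty$.*

**Proof.** By Theorem 5.1 we may assume $\sigma=a/b$ with $b\ge2$.

*Step 1: parameters.* By Dirichlet's theorem, fix a prime $P\equiv1\pmod b$ such that $P>20\lambda\sigma^2(\sigma+2)$ and $P$ divides no numerator or denominator of $\lambda$, $\sigma$ or $1+\lambda\sigma^2$. Let $H$ be a large prime with

$$H\equiv a\pmod b,\qquad H\equiv1\pmod P.$$

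Asymptotic notation below refers to $H\to\infty$. Choose an integer $B\in(H,H+bP^2]$ with $B\equiv a\pmod b$ and $B\equiv P\pmod{P^2}$. Then $H\nmid B$, and $B'=B/P\equiv1\pmod P$. Put

$$d_s=\frac{B-a}{b},\qquad \varepsilon=\frac b{\lambda B},\qquad h=\frac Hb,\qquad \eta=\frac{a^2}{bPH},\qquad x=\sigma+2-\eta .$$

This $\varepsilon$ equals $1/\mu_s$ when $s$ has degree $d_s$. Since $b\mid PH-a$, we have $x=j/q$ in lowest terms with $q=PH$.

Choose an integer $k=h/4+O(1)$ with $k\equiv1+\lambda\sigma^2/b\pmod P$, and set

$$r=\frac{\varepsilon+\eta(k+h)}{(1-\eta)(\varepsilon+\eta)}. \tag{7}$$

Since $\eta/\varepsilon\to\lambda\sigma^2/P$, we have $r\to\infty$ and $2rx\le(1/2+o(1))k$.

*Step 2: a congruence.* We claim that $rx\equiv k\pmod q$. Write

$$rx=\Big(1+\frac{\sigma+1}{1-\eta}\Big)\Big(k+\frac{\eta h-(k-1)\varepsilon}{\varepsilon+\eta}\Big).$$

At each of the primes $P$ and $H$, the number $1-\eta$ has valuation $-1$. So does $\varepsilon+\eta$. Indeed, $\varepsilon$ is a unit at $H$, while

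$$P(\varepsilon+\eta)\equiv(b/\lambda)(1+\lambda\sigma^2)\not\equiv0\pmod P.$$

The number $\eta h-(k-1)\varepsilon=\sigma^2/P-(k-1)\varepsilon$ is integral at $H$. It is integral at $P$ by the choice of $k$. Both fractions in the factorization are therefore $0$ modulo $q$, which proves the claim.

*Step 3: two representations.* Let $g$ be the denominator of $\lambda\sigma^2$, and put

$$I=gH(1+\eta/\varepsilon)=gH+g\lambda\sigma^2B'.$$

This is a positive integer prime to $q$. Choose an integer $M\in(j,j+bq]$ with $IM\equiv j\pmod q$ and $M\equiv1\pmod b$. Then $n_0=(IM-j)/q$ is a positive integer, and

$$\frac{g(1+\eta/\varepsilon)}{x+n_0}=\frac PM<1. \tag{8}$$

Since $x/(x+n_0)\equiv1\pmod q$, the number $r-g/(x+n_0)$ satisfies the congruence of Lemma 5.2 with $k-g$ terms. It is positive, and all denominators involved are polynomial in $H$. The size condition holds because $\sqrt q\log H=o(k)$. Hence

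$$r=\sum_{i=1}^k\frac1{x+n_i},\qquad n_1=\dots=n_g=n_0. \tag{9}$$

Next, $b$ divides $M-P$, so $(1-P/M)(\sigma+2)$ has denominator prime to $b$. Apply Lemma 5.2 again, with $\sigma+2$ in place of $x$ and $b$ in place of $q$. For some $k'=O(\log H)$ in the required residue class,

$$1-\frac PM=\sum_{i=1}^{k'}\frac1{\sigma+2+n_i'}. \tag{10}$$

*Step 4: the graph.* Let $S=\{w,u_1,\dots,u_k,v_1,\dots,v_{k'}\}$, and add the following edges:

- from $s$ to $t$ and to all of $S$;
- from $w$ to $u_1,\dots,u_k$;
- from $t$ to $u_1,\dots,u_g$ and to $v_1,\dots,v_{k'}$.

Attach new pendant nodes until $u_i$ has degree $2+n_i$, $v_i$ has degree $2+n_i'$, $w$ has degree $k+h-\sigma$, and $s$ has degree $d_s$. This is possible for large $H$, because $n_0\ge1$, $h-\sigma$ is a positive integer, and $k+k'+2\le d_s$.

The solution of (3) for $S$ is

$$y_w=-\eta,\qquad y_{u_i}=\frac{\varepsilon+\eta}{x+n_i},\qquad y_{v_i}=\frac{\varepsilon}{\sigma+2+n_i'}.$$

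The equations at $u_i$ and $v_i$ follow by substitution. By (9), the equation at $w$ reads

$$-\eta(k+h)+(1-\eta)(\varepsilon+\eta)r=\varepsilon,$$

which is (7). Finally, (8) and (10) give

$$\Delta_{st|S}=1-\frac PM-\Big(1-\frac PM\Big)=0.$$

Proposition 4.2 completes the proof. ∎

**Remark 5.4.** The covariance matrix of $X$ is $\lambda(\sigma\,\mathrm{Id}+\mathrm{diag}(d_u)+A_G)$, where $A_G$ is the adjacency matrix. For $s\sim t$, take the minor of the bracketed matrix with rows $(s,S)$ and columns $(t,S)$. It is a monic integer polynomial in $\sigma$, so it has no non-integer rational root. At $\sigma=3/2$, for example, no partial correlation along an edge vanishes, on any graph and for any $S$. PC-LPGM is nevertheless inconsistent on the graph of Theorem 5.3.

## 6. On the sample size required by PC-LPGM

Theorem 4.3(b) shows that perturbing the rates removes exact cancellation. We now show that no choice of rates gives a polynomial guarantee. Throughout this section, $\lambda>0$ and $\sigma\ge1$ are arbitrary fixed real numbers.

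**Lemma 6.1.** *Consider a sequence of graphs, relevant triples and sample sizes $n\to\infty$. Suppose that $y^S\ge0$, $n\ge d_s^{10}$ and $|\Delta_{st|S}|\le1/n$. Then PC-LPGM fails along the sequence.*

### 6.1 Graphs of given maximum degree

**Theorem 6.2.** *There is an absolute constant $c>0$ with the following property. For all large $d$ there is a graph $G_d$, with at most $2d$ nodes and maximum degree at most $d$, such that PC-LPGM with no stopping level fails on $G_d$ as $d\to\infty$, for any sample sizes satisfying*

$$d^{10}\le n\le d^{\,cd}.$$

The degrees along paths inside $S$ will act as digits in an expansion of $\Delta$. Parallel paths fill the gaps left by a single path, an idea familiar from Hall's (1947) theorem on sums of continued fractions.

**Proof.** Let $D=\lfloor d/3\rfloor$. The node $s$ will have degree $3D$, so $\varepsilon$ is fixed in advance, and $\varepsilon\le1$ for large $d$.

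*Step 1: one path.* Consider (3) on a path with $\ell\le D$ nodes and real parameters $c_1,\dots,c_\ell\in[D,3D]$. The equations are the stationarity conditions of a strictly convex function of $(\log(1+y_i))_i$, so there is at most one solution.

Put $T_i=y_{i-1}+y_{i+1}$, with $y_0=y_{\ell+1}=0$. The map $y_i\mapsto(\varepsilon-T_i)/(c_i+T_i)$ preserves $[0,\varepsilon/D]^\ell$. By Brouwer's theorem the solution lies in this cube, and therefore $y_i=(\varepsilon/c_i)(1+O(1/D))$.

Differentiating (3) gives

$$\mathcal T\,\frac{\partial y}{\partial c_i}=-\frac{y_i}{1+y_i}\,e_i .$$

Here $\mathcal T$ is tridiagonal, with off-diagonal entries $1$ and diagonal entries $(c_v+T_v)/(1+y_v)=c_v+O(1)$. It is invertible, which justifies the differentiation.

Let $\delta_v$ be the determinant of its block on $v,\dots,\ell$, with $\delta_{\ell+1}=1$. The three-term recurrence gives $\delta_v/\delta_{v+1}=c_v+O(1)$. Moreover, $[\mathcal T^{-1}]_{1i}=(-1)^{i-1}\delta_{i+1}/\delta_1$. Since $i\le D$,

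$$\frac{\partial(y_1/\varepsilon)}{\partial c_i}=\frac{(-1)^i\,e^{O(1)}}{c_1\cdots c_{i-1}\,c_i^2}, \tag{11}$$

with an absolute implied constant.

*Step 2: the graph.* Let $k$ be an absolute constant, chosen below, and let $\ell=\lfloor D/k\rfloor$. The set $S$ consists of $k$ disjoint paths of $\ell$ nodes, together with $k_0\le D+\sigma$ nodes that are isolated within $S$.

Join $s$ to $t$ and to all of $S$, and add pendant nodes until $d_s=3D$. Join $t$ to the $k_0$ isolated nodes and to the first node of each path. Using edges to a common pool of $2D$ further nodes, give the isolated nodes degree $D$, and give the path nodes any desired degrees in $[D,2D]$. The graph has $5D+1$ nodes and maximum degree $3D$. Also $y^S\ge0$, and

$$\Delta=1-\frac{k_0}{\sigma+D}-F,$$

where $F$ is the sum of $y_1/\varepsilon$ over the $k$ paths.

*Step 3: the degrees.* Initially give all path nodes degree $\lfloor3D/2\rfloor$. Then $0\le F\le k/D$, and we choose $k_0$ so that $|\Delta|\le1/D$.

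We now adjust the positions $i=1,\dots,\ell$ in turn. The $k$ degrees at any one position will differ by at most one. Let $\pi_i=(c_1\cdots c_{i-1})^{-1}$, computed on the first path, with $\pi_1=1$. The same product on any other path is within a factor $(1+1/D)^D\le e$ of $\pi_i$.

By (11), there is an absolute $A\ge1$ such that raising one degree at position $i$ by one changes $F$ by an amount of sign $(-1)^i$ and of size between

$$\frac{\pi_i}{AD^2}\qquad\text{and}\qquad\frac{A\pi_i}{D^2}.$$

Take $k=\lceil9A^2\rceil$. Suppose that $|\Delta|\le3A\pi_i/D$ before position $i$ is adjusted; this holds for $i=1$. Cycling through the paths, we can make at least $kD/3$ unit moves in either direction. Together they change $F$ by at least $k\pi_i/(3AD)\ge|\Delta|$. We can therefore stop at a point where

$$|\Delta|\le\frac{A\pi_i}{D^2}\le\frac{3A\pi_{i+1}}D .$$

After the last position, $|\Delta|\le3AD^{-\ell-1}\le d^{-cd}$. Lemma 6.1 applies. ∎

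By Proposition 2.1(iii), the same graphs can be recovered from $O(d^2\log d)$ observations.

### 6.2 Random scale-free graphs

Near-cancellation also arises without design. Fix $\gamma\in(1/2,1)$ and put $w_i=(p/i)^\gamma$. Join nodes $i$ and $i'$ independently with probability $\min(1,w_iw_{i'}/p)$. Up to normalization, this is the model of Chung and Lu (2002), with degree exponent $1+1/\gamma\in(2,3)$.

**Lemma 6.3.** *Let $J=\lfloor p^\delta\rfloor$, where $\delta=\min(2\gamma-1,1-\gamma)/10$. With probability tending to one, nodes 1 and 2 are adjacent and have an independent set of common neighbours that contains at least $J$ nodes of each degree $2,\dots,J$.*

**Theorem 6.4.** *Let $G$ be this random graph. There is $c=c(\gamma)>0$ such that PC-LPGM with no stopping level fails as $p\to\infty$, for any sample sizes satisfying*

$$p^{10}\le n\le p^{\,c\log p}.$$

*If $\sigma$ is an integer and $m\ge\sigma+2$, then with probability tending to one, $G$ is a graph on which PC-LPGM fails as $n\to\infty$.*

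**Proof.** The second claim follows from Lemma 6.3 and Theorem 5.1.

For the first, put $R=\lfloor(\log_2J)/13\rfloor$. By (6) and Lemmas 6.1 and 6.3, it suffices to find integers $a_j\in[0,J]$ with

$$\Big|1-\sum_{j=2}^J\frac{a_j}{\sigma+j}\Big|\le2^{-R^2}. \tag{12}$$

Let $j_0=2^{4R}$ and $\mathcal J=\{j_0,2j_0,4j_0,\dots,j_0^3\}$. For $j\in\mathcal J$ and $0\le k\le R$, consider the finite differences

$$f_k(j)=\sum_{i=0}^k\binom ki\frac{(-1)^i}{\sigma+j+i}=\frac{k!}{(\sigma+j)\cdots(\sigma+j+k)}.$$

For large $p$ we have $f_k(j)/f_k(2j)\le2^{k+1}$ and $f_{k+1}(j_0)\ge f_k(j_0^3)$. So when all these numbers are listed in decreasing order, consecutive ratios are at most $2^{R+1}$. The first is $1/(\sigma+j_0)$, and the last is $f_R(j_0^3)\le2^{-R^2}$.

Start with $a_{j+i}=a_*:=(R+1)2^{2R+1}$ for $j\in\mathcal J$ and $0\le i\le R$, and with all other coefficients zero. The sum in (12) is then at most $2a_*(R+1)/j_0<1$.

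Go down the list, adding each $f_k(j)$ as often as possible without exceeding one. The first number is used at most $\sigma+j_0$ times, and it only increases $a_{j_0}$. Each later number is used at most $2^{R+1}$ times. The blocks $\{j,\dots,j+R\}$ are disjoint, so these later additions change any coefficient by at most $(R+1)2^{R+1}2^R=a_*$.

All coefficients thus stay in $[0,2a_*+\sigma+j_0]\subset[0,J]$, and all indices used are at most $J$. The final remainder is less than the last number of the list. This proves (12). ∎

## 7. Conclusions

Under the distribution used to test it, PC-LPGM with an intercept is consistent on every graph when $m<\sigma+2$. For integer $\sigma$, no larger stopping level has this property. With no stopping level, it is inconsistent on some graph for every pair of rational rates. For arbitrary rates, no condition of the form $n\ge\mathrm{poly}(d,p)$ guarantees recovery.

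These results do not contradict the theorem of Nguyen and Chiogna for truncated models, which assumes a margin for all local coefficients. They show that under (1) this margin cannot be deduced from the strength of the edges. They also show that a small stopping level gives statistical protection as well as computational savings.

We have not decided which irrational $\sigma$ are exceptional, how small a counterexample at $\sigma=3/2$ can be, or whether $d^{cd}$ is the worst case for generic rates. Theorems 6.2 and 6.4 make no claim below $n=d^{10}$ and $n=p^{10}$, respectively.

## Appendix A. Proofs

We use one moment inequality repeatedly. Let $W$ be an affine function of the shocks. Since all rates are at least $\lambda$, its cumulant of order $r\ge2$ is at most $\lambda^{1-r/2}(\operatorname{Var}W)^{r/2}$ in absolute value. Hence, for the $L^r$ norms,

$$\|W\|_r\le C(r,\lambda)\,\|W\|_2. \tag{13}$$

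**Proof of Proposition 2.1.** (i) Non-adjacent variables share no shock. Conditioning on $X_S=0$ sets the shocks touching $S$ to zero and leaves the others unchanged. Adjacent variables outside $S$ then still have covariance $\lambda$.

(ii) Take a shortest path from $s$ to $t$, with $r$ edges. It is an induced path. The probability that $X$ is the indicator of a given subpath with $k$ nodes is $\mathbb P(X=0)z_k$, where

$$z_0=1,\qquad z_1=\lambda\sigma,\qquad z_{k+1}=\lambda\sigma z_k+\lambda z_{k-1}.$$

Condition on the value 1 at the interior nodes and 0 off the path. Independence of $X_s$ and $X_t$ would require $z_{r+1}z_{r-1}=z_r^2$. But the recurrence gives $|z_{r+1}z_{r-1}-z_r^2|=\lambda^r$.

(iii) For independent copies $X,X'$, the variable $(X_s-X_s')(X_t-X_t')/2$ has mean $\lambda\mathbf 1\{s\sim t\}$. By (13), its variance is $O(d^2)$. An average of $O(d^2)$ copies is thus within $\lambda/3$ of the mean with probability at least $3/4$. By Hoeffding's inequality, the median of $O(\log p)$ such averages is within $\lambda/3$ with probability at least $1-p^{-3}$. Threshold these median-of-means estimates at $\lambda/2$, and take a union bound. ∎

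**Proof of Lemma 5.2.** Put $\kappa=\lceil\sqrt q\rceil$, $U=1+q$ and $U'=1+q\kappa$. The number $Q(j+q\kappa)$ is prime to $q$, so it has a positive multiple $Q'\equiv1\pmod q$ with $Q'\le qQ(j+q\kappa)$. Let $\ell$ be least with $U^{\ell-1}\ge\max(Q',k)$, so that $\ell=O(\log(jQk))$. Set

$$W=Q'U'U^\ell .$$

Call a positive integer $D$ *admissible* if $D\equiv1\pmod q$, $D\mid jW$ and $D\le W$. In that case $jW/D=j+qn$ for an integer $n\ge0$, and $D/W=x/(x+n)$. It therefore suffices to write the integer $rxW$ as a sum of exactly $k$ admissible numbers. Note that $rxW\ge k$ and $rxW\equiv k\pmod q$.

The following three chains consist of admissible numbers:

- $U,\ U',\ U^2,\ U'U,\ \dots,\ U^\ell,\ U'U^{\ell-1}$;
- the same numbers multiplied by $Q'$, ending at $W/U$;
- $W/U,\ jW/(j+q\kappa),\ W$.

In each chain, consecutive ratios are at most $3x\sqrt q$. The first chain passes the start of the second, because $U^\ell\ge Q'U$. Their union is thus a list of $O(\ell)$ numbers from $U$ to $W$, with consecutive ratios at most $3x\sqrt q$.

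Write $rxW-k$ greedily as a sum of numbers $D-1$, going down this list. The top number is used at most $2rx$ times, and each later one at most $6x\sqrt q$ times. All remainders are multiples of $q$, and the last number is $U-1=q$, so the representation is exact.

For a suitable $C$, it uses at most $k$ terms. Add terms with $D=1$ until there are exactly $k$. Then $\sum D=rxW$. ∎

**Proof of Lemma 6.1.** Constants depend only on $\lambda$, $\sigma$ and the order of the moment considered. Let $K=S\cup\{t\}$ and $\xi=(1,X_K)$. Let $\beta^\circ$ be the population minimizer for $S$, extended by $\theta_t=0$. Its fitted mean is

$$\nu=e^{\beta^\circ\cdot\xi}=\mu_s\frac{e^\zeta}{\mathbb Ee^\zeta},\qquad \zeta=\sum_{u\in S}\theta^S_u(X_u-\mu_u).$$

*Moments.* Since $y^S\ge0$, (3) gives $0\le\theta_u^S\le\varepsilon/c_u$. So each shock has coefficient at most $\varepsilon\le1/\lambda$ in $\zeta$, and

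$$\operatorname{Var}\zeta\le2\sum_{u\in S}(\theta^S_u)^2\mu_u\le\varepsilon.$$

The Poisson moment generating function gives $1\le\mathbb Ee^{r\zeta}\le e^{C\varepsilon}$ for each fixed real $r$. Together with (13) and $|e^\zeta-1|\le|\zeta|e^{|\zeta|}$, this yields, for each fixed $r\ge1$,

$$\|X_s-\nu\|_r\le C\sqrt{\mu_s},\qquad\|\nu\|_r\le C\mu_s,\qquad\|1/\nu\|_r\le C/\mu_s .$$

Let $\Sigma=\mathbb E[\nu\xi\xi^\top]$. For $W=v\cdot\xi$, the Cauchy–Schwarz inequality and (13) give

$$\|W\|_2^4\le\mathbb E[\nu W^2]\,\mathbb E[W^2/\nu]\le C\,(v^\top\Sigma v)\,\|W\|_2^2/\mu_s .$$

Hence every unit linear functional of $\tilde\xi=\Sigma^{-1/2}\xi$ has $L^r$ norm at most $C/\sqrt{\mu_s}$. The private shock of $t$ gives $\|W\|_2^2\ge\lambda\sigma v_t^2$, so also $[\Sigma^{-1}]_{tt}\le C$.

*Expansion.* Use the coordinates $\beta=\beta^\circ+\Sigma^{-1/2}z$, of dimension at most $d_s+1$. The score at $z=0$ is the sample mean $\bar U$ of $(X_s-\nu)\tilde\xi$. By (5), $\|\mathbb E\bar U\|\le C/n$. Unit linear functionals of the summands have bounded fourth moments, so $\|\bar U\|=O_P(\sqrt{d_s/n})$.

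By Chebyshev's inequality, the sample Hessian at $z=0$ is $\mathrm{Id}+O_P(d_s/\sqrt n)$ in operator norm. By the eighth moment bound, the largest value of $\|\tilde\xi\|$ in the sample is $O_P(\sqrt{d_s}\,n^{1/8})$.

Moving from $0$ to $z$ multiplies each term of the Hessian by $e^{z\cdot\tilde\xi}$. Since $d_s\le n^{1/10}$, the Hessian is $\mathrm{Id}+O_P(n^{-1/4})$ uniformly on the ball $\|z\|\le n^{-7/16}$. Also $\|\bar U\|=o_P(n^{-7/16})$. By convexity, the minimizer $\hat z$ lies in this ball with probability tending to one, and

$$\hat z=\bar U+O_P\big(n^{-1/4}\sqrt{d_s/n}\big)=\bar U+o_P(n^{-1/2}).$$

With $v$ the unit vector along $\Sigma^{-1/2}e_t$, it follows that

$$Z_{st|K}=\sqrt n\;v\cdot(\bar U-\mathbb E\bar U)+o_P(1).$$

By the central limit theorem, every subsequence has a further subsequence along which $Z_{st|K}$ converges to a centred normal law, possibly degenerate, with variance at most $C$. Failure follows from (2). ∎

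**Proof of Lemma 6.3.** Nodes 1 and 2 are adjacent for large $p$, since $w_1w_2/p\to\infty$.

For $2\le j\le J$, the number of nodes with weight in

$$[\,1+(1-\gamma)(j-2),\ 1+(1-\gamma)(j-1)\,)$$

is at least a constant times $pJ^{-3}$. Choose a set $V_j$ of $\lfloor pJ^{-5}\rfloor$ of them, and let $U=\bigcup_jV_j$. Then $|U|\le pJ^{-4}$, and all weights in $U$ are at most $J$.

Call $u\in V_j$ *good* if it is adjacent to 1 and 2 and has exactly $j-2$ neighbours outside $U\cup\{1,2\}$. These events are independent across $u\in U$.

The number of such outside neighbours is a sum of independent indicators, each with mean at most $Jp^{\gamma-1}$. Its mean is $w_u/(1-\gamma)+o(1)$, which is $j+O(1)$ and at least one. By Le Cam's (1960) inequality, its total variation distance from the Poisson law with the same mean is at most the sum of the squared means. This is $O(J^2p^{\gamma-1})=o(J^{-1/2})$.

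So $u$ is good with probability at least a constant times $p^{2\gamma-2}J^{-1/2}$. The expected number $M_j$ of good nodes in $V_j$ is therefore at least $J^4$ for large $p$. By Chebyshev's inequality, there are at least $M_j/2$ of them, except with probability $4J^{-4}$.

Independently of being good, a node of $U$ has a neighbour in $U$ with probability at most $|U|J^2/p\le J^{-2}$. By Markov's inequality, at most $M_j/4$ good nodes of $V_j$ have such a neighbour, except with probability $4J^{-2}$. Discard those nodes and take a union bound over $j$. The remaining good nodes form the required set. ∎
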